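# Generating Random Spanning Trees of Tori and Grids in Polylogarithmic Amortized Time per Query

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

There are two standard ways to get a uniformly random spanning tree out of a random walk. The algorithm of Aldous [1] and Broder [6] keeps the edge by which each vertex is first entered, and the algorithm of Wilson [19] joins loop-erased walks. On the torus $\mathbb Z_n^d$ both take time $n^d$ up to logarithms, about the time needed to write the tree down. Often, though, one wants to see only a little of the tree, such as one branch or the edges near some scattered points. The two algorithms then save almost nothing. Each takes at least $n^d-1$ steps on average to settle the parent of a single given vertex.

We give an algorithm that pays only for the part of the tree that is looked at. It applies to tori and grids of any fixed dimension $d\ge2$, and has these features:

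- It reports the parent of any vertex in $(\log n)^{O(1)}$ expected arithmetic operations, amortized over the queries, with no preprocessing.
- The answers come from one exactly uniform tree, however many queries there are, and even if each query depends on the earlier answers.
- It generates a loop-erased random walk in time nearly proportional to its length *after* erasure.

Fix $d\ge2$ and let $n\ge3$. The graph $G$ is the torus $\mathbb Z_n^d$ or the grid $\{0,\dots,n-1\}^d$, with nearest-neighbor edges and a given root $r$. The query `Parent`$(x)$ asks for the next vertex on the tree path from $x\ne r$ to $r$. An *explorer* is any randomized rule that chooses each query, and the moment to stop, from the answers so far. Let $k$ be the number of queries it makes.

As is customary in variate generation [9], we charge unit time for real arithmetic and rounding, for the exponential, logarithm and gamma functions, and for a uniform random number. A binomial variate then takes $O(1)$ expected time. Constants depend only on $d$, and $\tilde O$ hides a constant power of $\log n$.

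**Theorem 1** *On the torus or grid, `Parent` queries can be answered so that, for every explorer, the answers have exactly the distribution they would have if a uniform spanning tree had been drawn in advance. The expected total time, including initialization, is $\tilde O(1+Ek)$.*

The tree is the Aldous–Broder tree of a walk that is never written out. Let $Z(t)\in\mathbb N^{2d}$ consist of independent rate-one Poisson processes, which count the steps taken in each of the $2d$ directions. Let $X(t)$ be the resulting walk on the torus, started at $r$. The query `FirstEntry`$(x)$ asks for the first step into $x$, if there is one: its edge, the unit time interval containing it, and its rank among the steps of that interval.

**Theorem 2** *Let $L\ge1$ be an integer with $4^L\le4n^d\log^3n$, and run the walk on the torus for time $4^L$. One can report $Z(4^L)$ and then answer `FirstEntry` queries, with exactly the right joint distribution for every explorer, in expected total time $\tilde O(1+Ek)$.*

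**Theorem 3** *The loop-erased random walk between two given vertices of the torus or grid can be generated exactly in expected time $\tilde O(1+E\ell)$, where $\ell$ is its length. If $t\ge4$ is a power of $4$, the loop-erasure of the continuous-time walk on $\mathbb Z^d$ run for time $t$ can be generated exactly in expected time $(1+E\ell)\cdot O((\log t)^{O(1)})$.*

For comparison, a planar walk takes about $R^2$ steps to travel distance $R$, while its loop-erasure has about $R^{5/4}$ steps [16]. We now describe the algorithm, leaving the proofs to §3.

A *segment* of level $i$ is a time interval $[u4^i,(u+1)4^i]\subseteq[0,4^L]$, with $u$ an integer, together with the values of $Z$ at its two ends. Given a segment $I$, the steps inside it occur at independent uniform times. Write $P_I$ and $E_I$ for this *bridge* distribution, and $P_I(J)$ for the probability that a given subsegment $J$ occurs. The value of $Z$ at an intermediate time can be sampled with $2d$ binomial variates, so the four *children* of $I$ are easy to sample. To *write* a segment of level 0 is to put its steps in uniformly random order. A segment *visits* $x$ if the walk is at $x$ at some time in its closed interval.

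The algorithm is steered by a *gauge* $\Psi_x(I)>0$, a smoothed overestimate of the number of visits to $x$. For a vertex set $Q$ put $\Psi_Q=\sum_{x\in Q}\Psi_x$. The gauge has two main properties, for a constant $C\ge1$.

**(G1)** A segment $I$ of level 0 has $O(\log n+\Psi_x(I))$ steps, for every $x$. If some order of its steps visits $x$, then $\Psi_x(I)\ge1$.

**(G2)** For $Q\neq\emptyset$ and $m$ at most the level of $I$, a procedure `Propose`$(I,m,Q)$ returns either nil or a subsegment of level $m$, in expected time $\tilde O(1)$. It returns $J$ with probability exactly
$$\frac{P_I(J)\,\Psi_Q(J)}{C\,\Psi_Q(I)}.$$

These probabilities sum to at most 1. Together with (G1), this gives
$$E_I\sum_{J\text{ of level }m}\Psi_Q(J)\le C\Psi_Q(I),\qquad P_I(I\text{ visits }Q)\le C\Psi_Q(I).\tag{1}$$
Call $I$ *light* for $Q$ if $\Psi_Q(I)\le\eta=1/(4C)$. A light segment avoids $Q$ with probability at least $3/4$.

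The algorithm keeps the set $Q$ of past queries and a partition of $[0,4^L]$ into segments called *leaves*. Each leaf is either written or *sealed*. A sealed leaf is light for $Q$, and stands for a bridge conditioned to avoid $Q$. Initially $Q$ is empty, and the only leaf is the whole interval, with $Z(4^L)$ sampled. A repeated query is answered by lookup, and a new one is handled as in Figure 1. There $A=P_I(I\text{ avoids }Q)$, and `Avoids`$(I,R)$ is a coin whose success probability is $P_I(I\text{ avoids }R)$. The number $A$ is never computed, and the loop in `FirstE`​`ntry` is implemented so as to skip the leaves on which `Update` does nothing.

```
FirstEntry(x)
    Q' ← Q ∪ {x}
    Update each sealed leaf
    Q ← Q'
    return the earliest step into x in a written leaf

Update(I)
    if I is not light for Q' then
        if I has level 0 then write I
        else
            repeat
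                sample the four children of I
            until Seal(K, Q) succeeds for every child K
            replace I by the resulting leaves
            Update the sealed ones
    else if Chance(2C Ψ_x(I)) and Chance(1/(2A)) then
        Attempt(I)

Attempt(I)
    J ← Propose(I, 0, {x});  give up if J = nil
    give up unless Chance(min(1, 1/Ψ_x(J)))
    write J;  give up unless it visits x and avoids Q
    while J ≠ I
        sample the three siblings of J, given J and I
        Seal the earlier ones against Q', the later ones against Q
        give up if any of these calls fails
        J ← parent of J
    replace I by the resulting leaves
    Update the leaves that were sealed against Q

Seal(I, R)
    if I is light for R then
        succeed, with I as a sealed leaf, iff Avoids(I, R)
    else if I has level 0 then
        write I;  succeed iff it avoids R
    else
        sample the four children of I
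        succeed iff Seal(K, R) succeeds for every child K
```

Figure 1: Answering a new query. `Chance`$(p)$ is a coin of bias $p$. Giving up discards everything sampled in the attempt and leaves $I$ in place.

The main difficulty is `Avoids`. When $d\ge3$, a bridge may pass near a great many points of $Q$ and hit none of them, and we cannot afford to follow it past each one. We can instead propose a visit and accept it if no earlier visit occurs. But that check is another avoidance question, and the obvious analysis loses a constant factor at each of the $L$ levels, or a power of $n$ in all.

`Scan` (Figure 2) halves the *range of levels* at each call, so that the constant is lost only $O(\log L)$ times. Abbreviate $\Psi=\Psi_Q$. Given the walk, *mark* each segment $J$ of level $l$ independently with probability $g(J)=\min(1,\kappa\Psi(J))$. A *point* is a time together with the value of $Z$ at that time. Let $q$ be the right end of a segment of level $i>l$, and let $p$ be a point in that segment whose time is a multiple of $4^l$. `Scan`$(l,i,\kappa,p,q)$ samples the first marked segment of a fresh bridge from $p$ to $q$, and returns nil if there is none.

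```
Scan(l, i, κ, p, q)
    if i = l + 1 then
        sample the (at most four) segments from p to q, and their marks
        return the first marked one, or nil
    m ← floor((l + i)/2)
    if the time of p is not a multiple of 4^m then
        sample the point p' at the next multiple of 4^m
        J ← Scan(l, m, κ, p, p');  if J ≠ nil then return J
        p ← p'
    loop
        K ← Scan(m, i, Cκ, p, q);  if K = nil then return nil
        J ← Inspect(K);            if J ≠ nil then return J
        p ← right end of K

Inspect(K)
    if Cκ Ψ(K) ≥ 1 then
        return Scan(l, m, κ, left end of K, right end of K)
    J ← Propose(K, l, Q)
    if J ≠ nil and Chance(g(J)/(κ Ψ(J)))
            and BackScan(l, m, κ, left end of J, left end of K) = nil
        then return J
    return nil
```

Figure 2: Finding the first marked segment. `BackScan` is the same pair of procedures with time reversed.

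## 2. Relation to Previous Work

### 2.1. Random tree generation

Wilson [19] lowered the cost of a tree from the cover time to the mean hitting time. Kelner and Mądry [15] and Schild [18] sped up the Aldous–Broder algorithm by skipping stretches of the walk that discover nothing, and Schild reached almost-linear time. Anari, Liu, Oveis Gharan, Vinzant and Vuong [3] sample approximately in nearly linear time. These algorithms handle general graphs, but their bounds are for producing the whole tree.

A few edges can be sampled from the determinantal formula of Burton and Pemantle [7]. The direct implementation decides whether each of $k$ adaptively chosen edges is present using $O(k^3)$ operations and $O(k^2)$ transfer currents. We know of no earlier method, exact or approximate, whose cost on a lattice is nearly linear in $k$ for all $k$. Table 1 compares the bounds.

| Algorithm | Expected time for $k$ queries on $\mathbb Z_n^d$ |
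|---|---|
| Aldous [1] / Broder [6] | $\tilde O(n^d)$ |
| Wilson [19] | $O(n^d)$ for $d\ge3$, $O(n^2\log n)$ for $d=2$ |
| Transfer currents [7] | $O(k^3)$, given the currents (unoriented edges) |
| This paper | $\tilde O(k)$ |

Table 1: Exact access to a uniform spanning tree, for $1\le k\le n^d$.

### 2.2. Local access to random objects

Goldreich, Goldwasser and Nussboim [12] studied how to answer queries about a random object too large to store. Even, Levi, Medina and Rosén [11] and Biswas, Rubinfeld and Yodpinyanee [5] developed generators that remember their earlier choices, as ours does. Anand and Jerrum [2] gave exact local samplers for spin systems with strong spatial mixing. Spanning trees lack that property, since a long path of known edges can forbid one further edge.

The closest earlier work is that of Biswas, Pyne and Rubinfeld [4]. They report where a random walk is at a given time, in polylogarithmic time on tori. Theorem 2 answers the inverse question of when the walk is first at a given place. Our segments are the same lazy subdivision of time, which goes back to Lévy's construction of Brownian motion.

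Several other devices are borrowed. Proposing a witness and accepting it if it is the first is due to Karp, Luby and Madras [14]. Halving the range of levels is the recursion of van Emde Boas [10]. The counters in the proof of Theorem 2 follow Cormode, Muthukrishnan and Yi [8], and division by an unknown probability uses Huber's Bernoulli factory [13].

## 3. Proofs of Theorems

We construct the gauge, analyze `Scan`, and then prove Theorems 2, 1 and 3. We write $\lesssim$ for inequality up to a constant factor, and $|\cdot|$ for the $\ell_1$ norm.

A *dyadic box* is a product of dyadic intervals in $\{0,\dots,n-1\}^d$. Each vertex lies in $\tilde O(1)$ dyadic boxes, and each product of cyclic intervals is a disjoint union of $\tilde O(1)$ of them. For every dyadic box that meets $Q$, we store an array of its points of $Q$. Inserting a point, counting the points in a box, and sampling one of them each take time $\tilde O(1)$. The sets $Q\cup\{x\}$ and $\{x\}$ are handled by treating $x$ separately.

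**Theorem 4** *There is a gauge satisfying (G1), (G2) and the following.*

**(G3)** *For each $I$, we have $\Psi_Q(I)=\sum_B\alpha_B|Q\cap B|$, a sum over $\tilde O(1)$ dyadic boxes. The boxes and the coefficients $\alpha_B\ge n^{-O(1)}$ do not depend on $Q$, and can be found in time $\tilde O(1)$.*

**(G4)** *If $I$ is the level-$L$ segment of the walk from any starting vertex, then $E\Psi_x(I)=\tilde O(1)$.*

**Proof:** Let $\lambda_j=2^j$ if $2^j<n$, and $\lambda_j=n\lceil2^j/n\rceil$ otherwise, so that $2^j\le\lambda_j\le2^{j+1}$. Let $U_j$ be the uniform distribution on $\mathbb Z^d\cap[-\lambda_j/2,\lambda_j/2)^d$, and put
$$W_j=\sum_{f\ge0}2^{-f-1}U_{j+f}.$$
Then
$$W_j(z)\gtrsim2^{-jd}(1+|z|/2^j)^{-d-1},\qquad W_j*W_{j'}\lesssim W_j\quad(j'\le j).\tag{2}$$
For the first bound, keep the first term whose cube contains $z$. For the second, use $U_a*U_b\le16^dU_{\max(a,b)+3}$, and note that the pairs with $\max(a,b)=j+f$ have total weight at most $2^{-f}$.

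Let $w_j$ be the projection of $W_j$ to the torus. Since $U_j$ projects to the uniform distribution when $2^j\ge n$, each $w_j$ is a mixture of $O(\log n)$ uniform distributions on boxes. Put $\varphi_i=\sum_{j=0}^i4^jw_j$.

Suppose $I$ has duration $T=4^i$, runs from vertex $a$ to vertex $b$, and has $N_v$ steps in direction $v$. Define
$$\omega(I)=\sum_v\frac{|N_v-T|}{10\sqrt T},\qquad\Psi_x(I)=\gamma e^{\omega(I)}\big(\varphi_i(x-a)+\varphi_i(x-b)\big),$$
where $\gamma\ge1$ is a constant.

Property (G3) is immediate. For (G4), we have $Ee^{\omega(I)}=O(1)$, and since $d\ge2$,
$$\max\varphi_L\le\sum_{j\le L}\frac{4^j}{\min(2^j,n)^d}=\tilde O(1).$$

For (G1), a segment of level 0 has at most $2d+10\omega$ steps. If it can visit $x$, then (2) gives $\Psi_x\gtrsim\gamma e^\omega(1+\omega)^{-d-1}$, so $\Psi_x\ge1$ once $\gamma$ is large. For arbitrary $x$, (2) gives $\Psi_x\gtrsim e^\omega n^{-d-1}$, so $\omega=O(\log n+\Psi_x)$.

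It remains to prove (G2). If $m=i$, return $I$ with probability $1/C$. Otherwise let $\tau=4^m\le T/4$. A segment $J$ of level $m$ lies in one half of $I$. Call the end of $I$ in that half the *near end*. Let $\sigma$ be the duration of the gap between the near end and $J$, and let $S$ and $M$ be the vectors of step counts in the gap and in $J$. We claim that
$$P_I(J)e^{\omega(J)}\lesssim\frac{e^{\omega(I)}}{\sigma^d\tau^d}\,e^{-H/50},\qquad H=\frac{|S-\sigma\mathbf 1|}{\sqrt\sigma}+\frac{|M-\tau\mathbf 1|}{\sqrt\tau}.\tag{3}$$
When $\sigma=0$, we have $S=0$, and everything involving $\sigma$ is omitted from (3) and its proof.

The directions are independent, so consider one and drop its subscript. The pair $(S,M)$ is trinomial, with $N$ trials and cell probabilities $\sigma/T$, $\tau/T$ and a remainder of at least $1/2$. Let $\Delta=|N-T|/\sqrt T$. Tilt this distribution by $\theta_1=\pm0.02/\sqrt\sigma$ and $\theta_2=\pm0.12/\sqrt\tau$, taking the signs of $S-\sigma$ and $M-\tau$. The moment generating function $F$ at $(\theta_1,\theta_2)$ satisfies
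$$\log F\le\frac NT\big(\sigma(e^{\theta_1}-1)+\tau(e^{\theta_2}-1)\big)\le\theta_1\sigma+\theta_2\tau+1+0.08\Delta.$$
Here we used $\sigma\le T/2$, $\tau\le T/4$, and $|e^\theta-1|\le1.07|\theta|$ for $|\theta|\le0.12$.

The tilted distribution is trinomial, with cell probabilities $p_1,p_2,p_3$ within constant factors of the original ones. Each of its values has probability $\lesssim(1+\Delta^2)/\sqrt{\sigma\tau}$. If $N<T/2$, this holds because $\Delta^2\ge T/4$. Otherwise, write the trinomial as independent Poisson variables with means $Np_1,Np_2,Np_3$, conditioned to sum to $N$. Poisson probabilities with mean $\mu$ are $\lesssim\mu^{-1/2}$, and the conditioning event has probability $\gtrsim N^{-1/2}$, which gives the bound. Undoing the tilt,
$$P_I(S,M)\lesssim\frac{e^{\Delta/10}}{\sqrt{\sigma\tau}}\exp\Big(-0.02\frac{|S-\sigma|}{\sqrt\sigma}-0.12\frac{|M-\tau|}{\sqrt\tau}\Big).$$
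Multiplying over the $2d$ directions proves (3).

A *slot* is a level-$m$ subinterval of $I$ together with one of its two ends. That end is at distance $s=\sigma$ or $s=\sigma+\tau$ in time from the near end, with step counts $D=S$ or $D=S+M$ in between. Let $z\in\mathbb Z^d$ be the displacement from the near end to it. If $s>0$, the *scale* of the slot is the $j$ with $4^j\le s<4^{j+1}$, so $m\le j<i$. If $s=0$, the scale is a special symbol $*$, and $W_*$ and $w_*$ are point masses at 0.

Given the slot, $J$ is determined by $z$ and these *remaining coordinates*:

- the counts $D^-$ of the $d$ negative directions, unless $s=0$;
- the vector $M$, unless $\sigma=0$ and $s=\tau$.

Each of $|z|/\sqrt s$, $|D^--s\mathbf 1|/\sqrt s$ and $|M-\tau\mathbf 1|/\sqrt\tau$ is at most $H$, and $\sigma\ge s/2$ whenever $\sigma>0$. So (2) and (3) give
$$P_I(J)e^{\omega(J)}\le C_1e^{\omega(I)}W_j(z)\rho(J).\tag{4}$$
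Here $\rho$ is the product distribution under which the remaining coordinates are two-sided geometric, centered at $s$ and $\tau$, with scales $150\sqrt s$ and $150\sqrt\tau$.

Let $\nu_j$ count the slots of scale $j$ with a given near end. Then $\nu_*=1$ and $\nu_j\le2\cdot4^{j+1-m}$. By (2), $w_j*\varphi_m\lesssim4^mw_j$ for $j\ge m$, and therefore
$$\sum_j\nu_j\,(w_j*\varphi_m)\le C_2\varphi_i.\tag{5}$$

Take $C_1,C_2\ge1$ and $C=C_1C_2$. `Propose` does the following.

1. Choose an end of $I$, at vertex $c$, and a point $x\in Q$, with probability proportional to $\varphi_i(x-c)$.
2. Choose a scale $j$ and a vertex $y$ with probability $\nu_jw_j(y-c)\varphi_m(x-y)/(C_2\varphi_i(x-c))$. By (5) these probabilities sum to at most 1. Return nil with the probability left over.
3. Choose uniformly a slot with that near end and scale. Draw $z$ from $W_j$ conditioned on $z\equiv y-c\pmod n$, and draw the remaining coordinates from $\rho$.
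4. Return the resulting $J$ with probability equal to the left side of (4) divided by the right side. Otherwise return nil.

Step 1 is a range query. The weights in step 2 are a sum of $\tilde O(1)$ functions, each constant on an intersection of two boxes and zero elsewhere. In step 3, choose the cube, whose index has a geometric tail, and then a uniform lift of $y-c$ in it. So the expected time is $\tilde O(1)$.

The probability of returning $J$ through its end at vertex $y$ is
$$\frac{P_I(J)\,\gamma e^{\omega(J)}\sum_{x\in Q}\varphi_m(x-y)}{C\Psi_Q(I)}.$$
Adding the two ends gives (G2). □

**Theorem 5** *If $I$ is light for $Q$, then `Avoids`$(I,Q)$ can be implemented exactly in expected time $\tilde O(1)$.*

**Proof:** If $Q$ is empty or $I$ has level 0, the answer is always true. For the other cases we first analyze `Scan`, without assuming lightness. Every statement below is proved simultaneously for `BackScan`.

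We show that `Scan` is exact by induction on $i-l$. Let $g'(K)=\min(1,C\kappa\Psi(K))$ be the marking probability at level $m$. Then
$$g'(K)\Pr[\texttt{Inspect}(K)=J]=P_K(J\text{ is the first marked segment in }K).\tag{6}$$
If $g'(K)=1$, this is the induction hypothesis. Otherwise, by (G2), `Inspect` calls `BackScan` from $J$ with probability $P_K(J)g(J)/g'(K)$. That call returns nil with the conditional probability that no mark precedes $J$, and (6) follows.

Given all the segments of level $m$, their interiors are independent. By (6), marking each with probability $g'$ and inspecting the marked ones produces the first level-$l$ mark in each with the right distribution. `Scan` does this from left to right. The Markov property justifies restarting with a fresh bridge from each new point $p$.

Next we count calls to `Inspect`, at all depths of the recursion. Let $I$ have level $i$, and let $c(p)$ be the expected count for a scan from $p$ to the right end of $I$. Define
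$$\Phi(I)=c(\text{left end of }I)+\sum_JP_I(J)g(J)\,c(\text{right end of }J),$$
where $J$ ranges over the possible subsegments of level $l$. This is the expected count for a *sweep*, which restarts after each marked segment until it has found them all. We claim that if $i-l\le2^h$, then
$$\Phi(I)\le B_h\kappa\Psi(I),\qquad\text{where }B_0=0,\quad B_h=3CB_{h-1}+C^2.\tag{7}$$

Regard $\Phi(I)$ as the cost of a weighted family of scans. Let $\Phi_{\rm low}(K)$ be the larger of the forward and backward sweep counts for the parameters $(l,m,\kappa)$. Let $\Phi_{\rm up}(I)$ be the sweep count for $(m,i,C\kappa)$. There are three contributions to $\Phi(I)$.

*Calls before the loop.* Those that finish a level-$m$ segment $K$ belong to the sweep of $K$. They contribute at most $E_I\sum_K\Phi_{\rm low}(K)$.

*Scans in the loop.* One of these starts at the left end of $I$, with weight 1. We show by induction on time that each possible segment $K$ is returned with total weight $P_I(K)g'(K)$, and gives rise to scans from its right end with the same total weight.

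Suppose this holds for all earlier segments. The first assertion follows by decomposing the event "$K$ occurs and is marked" according to the preceding marked segment of level $m$, if any. For the second, let $\pi(K)$ be the probability that $K$ contains a mark of level $l$. By (6), failed inspections of $K$ have weight $P_I(K)(g'(K)-\pi(K))$. Scans that begin after a mark in $K$ and reach the end of $K$ have weight $P_I(K)\pi(K)$, by decomposing according to the last mark in $K$. These add up to $P_I(K)g'(K)$. Hence the scans in the loop contribute exactly $\Phi_{\rm up}(I)$.

*Inspections in the loop.* We have just seen that $K$ is inspected with weight $P_I(K)g'(K)$. If $g'(K)=1$, the inspection makes the first scan of the forward sweep of $K$. Otherwise it scans backward from $J$ with probability $P_K(J)g(J)/g'(K)$. In both cases, $g'(K)$ times the expected count inside the inspection is at most $\Phi_{\rm low}(K)$. The contribution is therefore at most $E_I\sum_K(g'(K)+\Phi_{\rm low}(K))$.

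Adding the three and using (1),
$$\Phi(I)\le\Phi_{\rm up}(I)+E_I\sum_K\big(2\Phi_{\rm low}(K)+g'(K)\big)\le(CB_{h-1}+2CB_{h-1}+C^2)\,\kappa\Psi(I).$$
This proves (7). We may take $h=\lceil\log_2L\rceil$, so $B_h\le C(3C)^h=\tilde O(1)$.

Charge to each inspection the scan inside it and the scan that follows it. Every scan makes at most two uncharged recursive calls. A scan with $N$ inspections therefore consists of at most $1+2N$ binary trees of calls, each of depth at most $h$ and size $O(L)$. By (1) and (7), a sweep with $\kappa=1$ takes expected time $\tilde O(1+\Psi(I))$.

Finally, `Avoids` sweeps $I$ with $l=0$ and $\kappa=1$, writes each marked segment, and reports whether all of them avoid $Q$. By (G1), no unmarked segment can visit $Q$, so the coin is exact. Also by (G1), writing takes expected time $\tilde O(E_I\sum_J\Psi(J))=\tilde O(1)$. □

**Proof of Theorem 2:** We first check exactness. A *completion* of a set of leaves fills the sealed ones with independent bridges, each conditioned to avoid the set it was sealed against. By induction on the level, running `Seal`$(I,R)$ and completing the result on success yields the measure $P_I$ restricted to the event that $I$ avoids $R$. By (1), (G1) and Theorem 5,
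$$\texttt{Seal}(I,R)\text{ takes expected time }\tilde O(1+\Psi_R(I)),\tag{8}$$
since the expected number of segments at each level that are not light is at most $C\Psi_R(I)/\eta$.

We show that `Update`$(I)$ preserves the distribution of the completion. Its first branch is rejection sampling, with success probability $A\ge3/4$. At level 0 no rejection is needed, by (G1).

In the second branch, $J$ is written with probability
$$2C\Psi_x(I)\cdot\frac1{2A}\cdot\frac{P_I(J)\Psi_x(J)}{C\Psi_x(I)}\cdot\min\Big(1,\frac1{\Psi_x(J)}\Big)=\frac{P_I(J)\min(1,\Psi_x(J))}{A}.\tag{9}$$
This equals $P_I(J)/A$ whenever $J$ can visit $x$. The rest of `Attempt` checks that $J$ is the first level-0 segment in $I$ to visit $x$, and that $I$ avoids $Q$. Summing over $J$, successful attempts yield $P_I/A$ restricted to the event that $I$ visits $x$ and avoids $Q$. The leftover probability is $P_I(I\text{ avoids }Q')/A$, and in that case $I$ stays, now sealed against $Q'$. This is the correct split of the conditioned bridge. The recursive updates are at lower levels, so induction covers them.

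After the query, no sealed leaf visits $x$, so every completion agrees with the answer. Fix the explorer's own random choices. There are at most $n^d$ distinct queries, and each preserves the distribution of the completion. The final completion is therefore distributed as the walk and agrees with all the answers. This proves exactness.

*The coin of bias $1/(2A)$.* Huber [13] shows that a coin of unknown bias $p\le1/4$ yields an exact coin of bias $2p$ in $O(1)$ expected flips. Apply this to $p=1-A$, using `Avoids`. Choose $u\ge0$ with probability $2^{-u-1}$, and require $u$ successes of the $2p$-coin. The result has bias $\sum_u2^{-u-1}(2p)^u=1/(2A)$, and takes expected time $\tilde O(1)$.

*Skipping idle leaves.* Give each sealed leaf a threshold
$$\theta=\min\big(\eta,\ \Psi_Q(I)+\xi/(4C)\big),$$
where $\xi$ is a fresh exponential variable of mean 1. Wake the leaf when its gauge first exceeds $\theta$. A leaf that ceases to be light is always woken. By memorylessness, any other leaf is woken by $x$ independently with probability $1-e^{-4C\Psi_x(I)}$. This is at least $2C\Psi_x(I)$, because $C\Psi_x(I)\le1/4$. One more coin thins it to the probability required in `Update`. A woken leaf that survives gets a new threshold.

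To detect the crossing, let $b$ be the number of boxes in (G3), and let $\delta=\theta-\Psi_Q(I)$. At each box $B$, set an alarm for the moment its count has grown by more than $\delta/(b\alpha_B)$. Alarms are stored in a dictionary indexed by box and count, so a query finds those that are due with $\tilde O(1)$ lookups.

The threshold cannot be crossed before an alarm rings. When one rings, recompute $\delta$ and reset all the alarms of that leaf. Each round reduces $\delta$ by a factor $1-1/b$ or better, and also by at least $n^{-O(1)}$. There are thus $O(b\log n)$ rounds, and each threshold costs $\tilde O(1)$ in all.

*The cost of one leaf.* Fix a sealed leaf $I$, and charge recursive updates to their own leaves. The first branch of `Update` runs at most once. Above level 0 it takes expected time $\tilde O(1)$, by (1) and (8).

Let $x_1,x_2,\dots$ be the queries at which $I$ is subject to the second branch. Let $Q_u$ be the set of all queries before $x_u$, and let $Q^*$ be the query set just after the last $x_u$. Then $\Psi_{Q^*}(I)\le\eta$. We bound the sum over $u$ of the expected cost at $x_u$, conditional on the past. By (9) and (G1), waking the leaf, flipping the coins, proposing and writing cost $\tilde O(\Psi_{x_u}(I))$, and these terms sum to $\tilde O(1)$.

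Now consider the while loop. The probability that it begins a round at a segment $K$, and samples given siblings, is $1/A$ times the $P_I$-probability of the following event: these segments occur, and $K$ visits $x_u$ and avoids $Q_u$. For different $u$ these events are disjoint. By (8), the loops therefore cost at most
$$\tilde O(1)\cdot E_I\sum_K\mathbf 1[K\text{ visits }Q^*]\Big(1+\sum_{K'\text{ sibling of }K}\Psi_{Q^*}(K')\Big)\le\tilde O(1)\cdot4LC\Psi_{Q^*}(I)=\tilde O(1).$$
This bound holds for every sequence of queries, so it holds for an adaptive one.

Let $\Gamma'$ be the largest number of steps that the completed walk takes in a unit interval. A written leaf costs $\tilde O(1+\Gamma')$, including entering its steps in a dictionary of earliest entries. So if $\Lambda$ is the number of leaves ever created, the expected total time is
$$\tilde O\big(Ek+E[\Lambda(1+\Gamma')]\big).\tag{10}$$

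*The number of leaves.* Let $Q$ now be the final query set, and put
$$\Gamma=\max_x\sum_I\min(1,\Psi_x(I)),$$
where the sum is over all segments of the completed walk. Every leaf but the first has a parent that either visits $Q$ or is not light for $Q$. By (G1), at most $(L+1)|Q|\Gamma$ segments visit $Q$. At most $|Q|\Gamma/\eta$ segments are not light. Hence $\Lambda=\tilde O(1+|Q|\Gamma)$.

Fix $x$ and a level, and consider that level's part of the sum. By (1) and (G4), its mean is at most some $\mu=\tilde O(1)$, from any starting vertex. Its terms are at most 1. Applying Markov's inequality and the strong Markov property repeatedly, it exceeds $u(2\mu+1)$ with probability at most $2^{-u}$ for each integer $u$. A union bound over vertices and levels shows that $\Gamma$ has an exponential tail at scale $\tilde O(1)$. So does $\Gamma'$, a maximum of $4^L$ Poisson variables. Since $|Q|\le\min(k,n^d)$, the quantity (10) is $\tilde O(1+Ek)$. □

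**Proof of Theorem 1:** On a finite connected undirected graph, the first-entry edges of a simple random walk from $r$, reversed, form a uniform spanning tree directed toward $r$ [1, 6]. For the torus, apply Theorem 2 with the least $L$ such that $4^L\ge n^d\log^3n$, and answer `Parent`$(x)$ from `FirstEntry`$(x)$.

If a queried vertex turns out to be unvisited, continue the walk step by step from $X(4^L)$ until the continuation covers the torus. Use this one continuation for all such vertices. The maximum hitting time of the torus is $O(n^d\log n)$ for $d\ge2$ [17, ch. 10]. So the continuation has polynomial expected length, and is needed with probability at most $n^de^{-\Omega(\log^2n)}$. Its expected cost is $O(1)$.

For the grid, fold $\mathbb Z_{2n}^d$ by applying $y\mapsto\min(y,2n-1-y)$ in each coordinate. The torus walk, started at a preimage of $r$, becomes a walk that crosses each available grid edge at rate 1. Its jump chain is simple random walk on the grid. The first entry to a grid vertex is the earliest of the first entries to its $2^d$ preimages. □

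**Proof of Theorem 3:** The tree path from $x$ to $r$ is a loop-erased random walk [19], and following it takes $\ell$ queries. This gives the first statement.

For the second, apply Theorem 2 with $4^L=t$ and $n=16dt$. If $Z(t)$ shows at least $n/2$ steps, put them in random order and erase loops directly. By the Poisson tail, this case contributes $O(1)$ to the expected time. Otherwise the walk does not wrap around the torus. Start at $X(t)$ and follow first-entry edges back to $r$. A first entry of the walk is a last exit of its time reversal, so these $\ell$ queries trace the loop-erasure of the reversed walk. Translated to start at the origin, the reversed walk has the same distribution as the original. □

## Note

The power of $\log n$ in these bounds is large and depends on $d$, and we have not tried to make the algorithm practical. The bound is amortized, so an individual query may be slow. We have not treated wired boundaries, the infinite-volume spanning forest, or the orientation of the planar dual tree, which would give access to random domino tilings. The analysis of Figures 1 and 2 uses the geometry of the lattice only through bridge sampling and (G1)–(G4), so it is natural to ask which other graphs have a gauge.
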